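\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,cite,dsfont}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}

\begin{document}
\title{Minimax Queue Length Regret for Arbitrarily Varying Channels at Every Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with a data queue picks one of $N$ arbitrarily varying channels in each of $T$ slots and observes only the rate of that channel. The queue length regret of this system is known to be $\tilde\Theta(\sqrt{NT})$, the same as for a bandit with no queue. We show that a hard delay constraint breaks this equivalence, and we determine by how much. Time is divided into frames of $H$ slots, and data still queued at the end of a frame is dropped. For all $H$ and all $N\le T$, the minimax regret in dropped data is
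\[
\tilde\Theta\big(\min\{\sqrt{NHT},\ \sqrt{NT}+N^{1/3}T^{2/3}H^{-1/6}\}\big).
\]
Very short and very long deadlines are therefore free, while the regret peaks at $N^{3/8}T^{5/8}$ when $H=(T/N)^{1/4}$. The lower bound holds for periodic traffic. The upper bound is attained by explicit policies, needs no assumption on arrivals or stability, and also covers the peak and the average queue length. Its main tool is a protection layer that, at a small cost, replaces arbitrary channels by virtual channels whose queues stay close to one another.
\end{abstract}

\section{Introduction}
Work on learning in queues starts from the fact that users care about backlog and delay, which depend on the transmission rates through a nonlinear recursion \cite{krishnasamy,stahlbuhk}. A basic question is whether this nonlinearity makes learning harder than in the Multi-Armed Bandit (MAB) problem. Krishnakumar and Sinha \cite{ks} took up the question for adversarial channels and arbitrary arrivals. They bounded the queue length regret by the largest MAB regret on a sub-interval, and obtained $\tilde O(\sqrt N T^{3/4})$ against a lower bound of $\Omega(\sqrt{NT})$. Lee and Kim \cite{leekim} closed this gap up to logarithms. In that model, then, the queue adds no difficulty. However, the model lets data wait indefinitely.

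In this paper, we keep the channels, the feedback and the benchmark of \cite{ks} and add deadlines, using the standard frame model of real-time wireless traffic \cite{hou}. The queue is flushed every $H$ slots and its contents are lost. Learning with deadlines has been studied for stochastic channels \cite{cayci} and for unknown packet values \cite{genalti}. For adversarial channels, existing tools offer two policies. Holding one channel for a whole frame gives regret $\tilde O(\sqrt{NHT})$. Learning afresh within each frame gives $\tilde O(T\sqrt{N/H})$. For $H=\sqrt T$, both are of order $T^{3/4}$, whereas we show that the correct order is $T^{7/12}$. Our contributions are as follows.

\begin{enumerate}
\item We determine the minimax regret up to logarithmic factors, jointly in $N$, $H$ and $T$ (Theorem \ref{main}). It exceeds the MAB regret by a polynomial factor for intermediate deadlines. With full information, the excess disappears (Proposition \ref{full}).
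\item We prove the lower bound by showing that deadlines make it costly to compare channels within a frame, even when the channels are equally good (Theorem \ref{lower}).
\item We construct a protection layer that keeps every channel's queue near the shortest one while hardly increasing any of them (Theorem \ref{layer}). Using it, we design a policy that learns within frames and across frames at once and meets the lower bound (Theorem \ref{upper}).
\end{enumerate}

\section{Problem Formulation}
There are $N$ channels and $K$ frames of $H$ slots each, with $T=KH$ and $2\le N\le T$. We omit the frame index $k$ when discussing a single frame. In slot $t\in[H]$, an amount $A(t)$ of data arrives and channel $i$ has rate $S_i(t)$. For any real sequence $S$, define its queue by
\begin{equation}\label{lindley}
Q[S](t)=\big(Q[S](t-1)+A(t)-S(t)\big)^+,
\end{equation}
with $Q[S](0)=0$ at the start of every frame. A policy $\pi$ selects a channel $J_t$ in slot $t$ and receives the service $S^\pi(t)=S_{J_t}(t)$.

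\paragraph*{Assumption} An oblivious adversary fixes all arrivals $A(t)\ge0$ and all rates $S_i(t)\in[0,1]$ in advance. They are otherwise arbitrary and may differ between frames.

\paragraph*{Feedback model} The policy knows $N$, $H$ and $T$. After slot $t$ it observes $A(t)$ and $S_{J_t}(t)$. As in \cite{stahlbuhk,ks}, the rate is observed even if the queue is empty.

\subsection*{Performance metric: Queue Length Regret over Frames}
The cost of a frame is $f(S)=\phi(Q[S])$, where $\phi:\mathbb R_+^H\to\mathbb R$ is known. We call $\phi$ \emph{admissible} if it is convex, nondecreasing and $1$-Lipschitz in the sup norm. The main example is the dropped data $Q(H)$. Other examples are the peak queue length $\max_tQ(t)$ and the average queue length $\frac1H\sum_tQ(t)$. The regret is
\[
R^\pi=\E\sum_{k=1}^Kf_k(S^\pi_k)-\min_{i\in[N]}\sum_{k=1}^Kf_k(S_{k,i}),
\]
and $R^\star=\inf_\pi\sup_{A,S}R^\pi$. For dropped data, $H=T$ gives the terminal queue length regret in the model of \cite{ks}, and $H=1$ gives an ordinary MAB problem.

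Throughout, $L=\ln T$, and $c,C$ denote positive absolute constants whose values may change between occurrences.

\begin{theorem}\label{main}
Let
\[
\Psi=\min\big\{\sqrt{NHT},\ \sqrt{NT}+N^{1/3}T^{2/3}H^{-1/6}\big\}.
\]
For every admissible cost, $R^\star\le CL^4\Psi$. For dropped data and for the peak queue length, $R^\star\ge cL^{-2/3}\Psi$.
\end{theorem}

Table \ref{tab} displays the three resulting regimes.

\begin{table*}[t]
\centering
\begin{tabular}{llll}
\toprule
Reference & Frame length & Feedback & Regret\\
\midrule
\cite{ks} & $H=T$ & Bandit & $\tilde O(\sqrt N\,T^{3/4})$ and $\Omega(\sqrt{NT})$\\
\cite{leekim} & $H=T$ & Bandit & $\tilde O(\sqrt{NT})$\\
\cite{auer} across frames, or \cite{leekim} in each frame & any & Bandit & $\tilde O(\min\{\sqrt{NHT},\,T\sqrt{N/H}\})$\\
\textbf{This work} & $H\le(T/N)^{1/4}$ & Bandit & $\tilde\Theta(\sqrt{NHT})$\\
\textbf{This work} & $(T/N)^{1/4}\le H\le T/N$ & Bandit & $\tilde\Theta(N^{1/3}T^{2/3}H^{-1/6})$\\
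\textbf{This work} & $H\ge T/N$ & Bandit & $\tilde\Theta(\sqrt{NT})$\\
\textbf{This work} & any & Full & $O(\sqrt{T\ln N})$\\
\bottomrule
\end{tabular}
\caption{Regret in dropped data against the best fixed channel.}
\label{tab}
\end{table*}

\paragraph*{Basic properties} For a sequence $X$ and an interval $I$ of slots, write $X(I)=\sum_{t\in I}X(t)$, abbreviated to $X(u,t]$ when $I=(u,t]$. Let $\|X\|_*=\max_I|X(I)|$. Unrolling \eqref{lindley} gives the classical formula
\begin{equation}\label{maxform}
Q[S](t)=\max_{0\le u\le t}(A-S)(u,t],
\end{equation}
where the maximum is attained at the last time $u\le t$ at which the queue is empty. Thus $Q[S](t)$ and $f(S)$ are convex in $S$. Unrolling only back to a time $a\le b$ gives
\begin{multline}\label{compare}
Q[S](b)-Q[S'](b)\le\big(Q[S](a)-Q[S'](a)\big)^+\\
+\max_{a\le u\le b}(S'-S)(u,b].
\end{multline}
Taking $a=0$, we get
\begin{equation}\label{lip}
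|f(S)-f(S')|\le\|Q[S]-Q[S']\|_\infty\le\|S-S'\|_*.
\end{equation}
Finally, if $S$ has independent coordinates with variances at most $v$, then \eqref{lip} and Doob's $L^2$ inequality give
\begin{equation}\label{doob}
\E\big(f(S)-f(\E S)\big)^2\le16vH.
\end{equation}

\section{The Cost of Comparing Channels}
The simplest policy holds one channel for each frame. It observes the loss $f(S_i)-f(\mathbf 1)\in[0,H]$ of that channel, where $\mathbf 1$ is the all-ones sequence. Running EXP3 \cite{auer} over the $K$ frames therefore gives
\begin{equation}\label{exp3}
R^\star\le CH\sqrt{NK\ln N}=C\sqrt{NHT\ln N}.
\end{equation}
This policy suffers when the quality of all channels fluctuates together from frame to frame. Interleaving channels within a frame cancels that fluctuation. But it also perturbs the total service by about $\sqrt H$, which causes drops whenever a fixed channel would only just have met the deadline.

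The next theorem shows that every policy must pay one of these two prices. Masking a gap by common noise and charging for comparisons through a nonlinear loss are ideas from Dekel \emph{et al.} \cite{dekel1,dekel2}. The construction below is designed to give the correct dependence on $H$.

\begin{theorem}[Lower Bound]\label{lower}
For dropped data and for the peak queue length, every policy has worst-case regret $R\ge cL^{-2/3}\Psi$.
\end{theorem}

\begin{IEEEproof}
As noted in \cite{ks}, the arrivals $A\equiv1$ make the queue linear in the service. Both costs then equal $H-S^\pi(0,H]$, so $R\ge c\sqrt{NT}$ by the MAB lower bound \cite{auer}. We may thus assume that $H\ge3$ and that $T$ exceeds an absolute constant. It remains to prove
\begin{equation}\label{lbgoal}
R\ge cL^{-2/3}\min\{\sqrt{NHT},\,N^{1/3}T^{2/3}H^{-1/6}\}.
\end{equation}

\emph{The instances.} Let $n=\lfloor(H-1)/2\rfloor\ge H/4$, $\sigma^2=1/(1000L)$, $\theta=1/(16L)$ and $\epsilon\in(0,1/4]$. We define laws $\PP_0,\dots,\PP_N$, under each of which the frames are i.i.d. In every frame, $n$ units of data arrive in the first slot. Independently draw
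\begin{itemize}
\item a level $\mu\sim\mathcal N(1/2,\sigma^2)$;
\item uniform labels $\chi_1,\dots,\chi_N\in\{1,2\}$;
\item a fair coin that makes the frame \emph{linear} or \emph{tight}.
\end{itemize}
Given these, let $(W_1(t),W_2(t))$, $t\le n$, be i.i.d.\ Gaussian pairs with means $\mu$, variances $\sigma^2$ and correlation $1-\theta$. Put $X_g=W_g(0,n]$. Under $\PP_i$, for $t\le n$,
\[
S_j(t)=W_{\chi_j}(t)+\epsilon\,\one(j=i\text{ and the frame is linear}).
\]
In a tight frame, all channels have rate $1-\min(X_1,X_2)/n$ in slots $n+1,\dots,2n$. All remaining rates are zero.

Write $X^\pi=S^\pi(0,n]$. If all rates lie in $[0,1]$, the dropped data equals
\begin{equation}\label{ideal}
\begin{cases}
n-X^\pi&\text{in a linear frame},\\
(\min(X_1,X_2)-X^\pi)^+&\text{in a tight frame}.
\end{cases}
\end{equation}
For the peak queue length, let $n$ more units arrive in slot $H$. The cost is then \eqref{ideal} plus $n$, so the same proof applies.

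The actual instance clips the rates to $[0,1]$. Clipping occurs with probability at most $T^{-5}$. We analyze the unclipped rates with the costs \eqref{ideal}, letting the policy clip its own observations. By Cauchy--Schwarz, this changes the expected regret by at most $1$. Hence the expected regret against any fixed channel is at most $2R$ under every $\PP_i$.

Let $n_j$ count the slots $t\le n$ with $J_t=j$. We measure the interleaving in a frame by
\[
U=\frac1n\sum_jn_j(n-n_j).
\]

\emph{Step 1: Interleaving is costly.} Consider $\PP_0$ and condition on the earlier frames. Given $\mu$, the labels and the coin, the observed rates $Y_1,\dots,Y_n$ are i.i.d.\ $\mathcal N(\mu,\sigma^2)$. So the trajectory $(J_t,Y_t)_{t\le n}$ is independent of the labels and the coin, and linear frames contribute zero expected regret. In a tight frame, every fixed channel has cost zero.

Let $I_g=\{t\le n:\chi_{J_t}\ne g\}$. Given $\mu$, the labels and the trajectory, the two variables
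\[
X_g-X^\pi=\sum_{t\in I_g}(W_g(t)-Y_t),\qquad g=1,2,
\]
are independent Gaussians. Their means are $-\theta\sum_{t\in I_g}(Y_t-\mu)$, and their variances are $\sigma^2(2\theta-\theta^2)|I_g|\ge\sigma^2\theta|I_g|$.

Membership of $t$ in $I_g$ is decided before $Y_t$ is drawn. The terms $Y_t-\mu$, $t\in I_g$, are therefore an initial segment of an i.i.d.\ sequence. By a union bound over its length, with probability at least $1-T^{-5}$,
\[
\Big|\sum_{t\in I_g}(Y_t-\mu)\Big|\le\sigma\sqrt{|I_g|/\theta},\qquad g=1,2.
\]
On this event each mean is within one standard deviation of zero. So each $X_g-X^\pi$ is at least $\sigma\sqrt{\theta|I_g|}$ with probability at least $\PP(\mathcal N(0,1)\ge2)$. The conditional expected cost of a tight frame is then at least
\[
c\sigma\sqrt{\theta\min(|I_1|,|I_2|)}\ge c\sigma\sqrt\theta\,|I_1||I_2|\,n^{-3/2}.
\]
Averaging $|I_1||I_2|$ over the labels gives $nU/4$. The exceptional events contribute at most $1$ over all frames. Since the regret is at most $2R$, we conclude that
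\begin{equation}\label{Ubound}
\E_0\sum_kU_k\le CL\sqrt H\,R.
\end{equation}

\emph{Step 2: Information requires interleaving.} Let $D_i$ be the KL divergence from the law of the policy's history under $\PP_0$ to that under $\PP_i$. Revealing the coin after slot $n$ can only increase $D_i$. Tight frames have the same conditional law under both measures and contribute nothing.

In a linear frame, let $e_t=\one(J_t=i)$ and $\Sigma=\sigma^2(\mathrm{Id}+\mathbf1\mathbf1^\top)$. For fixed choices, $Y$ is Gaussian with covariance $\Sigma$, and $\PP_i$ shifts its mean by $\epsilon e$. The divergence is
\begin{equation}\label{kl}
\frac{\epsilon^2}2e^\top\Sigma^{-1}e=\frac{\epsilon^2}{2\sigma^2}\cdot\frac{n_i(n+1-n_i)}{n+1}.
\end{equation}
The $t$th term of the chain rule depends only on $e_1,\dots,e_t$, and not on the observed values. Hence, for adaptive choices, the divergence is the $\PP_0$-expectation of \eqref{kl}. The last fraction in \eqref{kl} sums over $i$ to at most $U+1$. By \eqref{Ubound},
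\[
\frac1N\sum_iD_i\le\frac{C\epsilon^2L}{N}\big(K+L\sqrt HR\big).
\]
This is at most $1/32$ for the choice
\[
\epsilon=\min\Big\{\frac14,\ c\sqrt{\frac{N}{L(K+L\sqrt HR)}}\Big\}.
\]

\emph{Step 3: Conclusion.} Let $T_i\le Kn$ be the sum of $n_i$ over the linear frames. Under $\PP_i$, tight frames contribute nonnegative regret against channel $i$, so $2R\ge\epsilon(Kn/2-\E_iT_i)$. Also $\sum_i\E_0T_i=Kn/2$. Pinsker's and Jensen's inequalities give
\[
\frac1N\sum_i\E_iT_i\le\frac{Kn}{2N}+\frac{Kn}8\le\frac{3Kn}8.
\]
Thus $R\ge\epsilon T/64$. Substituting $\epsilon$, at least one of
\[
R\ge cT,\qquad R^2\ge\frac{cNHT}{L},\qquad R^3\ge\frac{cNT^2}{L^2\sqrt H}
\]
holds. Since $N\le T$, each implies \eqref{lbgoal}.
\end{IEEEproof}

\paragraph*{Remark (Finite buffers)} The bound \eqref{lbgoal}, with $H=3n+1$, also holds for the overflow of a buffer of size $n$ with no deadlines. In slot $2n+1$ of each period, inject $n$ units with all rates zero, which makes exactly the leftover data overflow. Then set all rates to one for $n$ slots, which empties the buffer.

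\section{A Protection Layer for Adversarial Channels}
This section concerns a single frame. A \emph{layer} is a randomized online procedure that offers $N$ \emph{virtual channels}. When its user selects virtual channel $i$, the layer transmits on a real channel and reports the rate $\tilde S_i(t)$ obtained. We require the whole table $(\tilde S_i(t))$ to be determined by the arrivals, the real rates and the layer's own randomness, regardless of the user's selections. Given that randomness, the user faces another oblivious instance. In particular, layers can be stacked.

Fix $\delta=T^{-C_0}$ for a sufficiently large absolute constant $C_0$.

\begin{theorem}\label{layer}
Let $\kappa=CL^2$ with $C$ sufficiently large. For every integer $1\le m\le\log_2(2T)$, put
\[
\Lambda_m=\kappa\sqrt{NH2^m},\qquad\lambda_m=\kappa\sqrt{NH2^{-m}}.
\]
There is a layer, called the layer of order $m$, such that with probability at least $1-\delta$, for all $i,j$ and at all times,
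\begin{align}
Q[\tilde S_i]&\le Q[S_i]+\lambda_m,\label{noharm}\\
Q[\tilde S_i]&\le\min\{Q[S_j],\,Q[\tilde S_j]\}+\Lambda_m.\label{close}
\end{align}
\end{theorem}

The slack $\lambda_m$ can be far below the price $\sqrt H$ of interleaving. For additive losses, trade-offs between the regret to one favored arm and the regret to the others are known \cite{evendar,lattimore}, and the doubling of weights below is reminiscent of \cite{evendar}. Here the guarantee concerns queue lengths, and it holds for all $N$ favored channels simultaneously.

Let $\rho=2^{-m}$. If $\rho H<N$, then $\Lambda_m\ge H$ and $\tilde S=S$ works by \eqref{lip}. Otherwise we use Algorithm \ref{alg1}. It runs a \emph{scout} on a sparse set of slots. The scout is the weakly adaptive MAB policy of Lemma \ref{scout}, tuned to $\lceil CL\rho H\rceil$ rounds and to confidence $\delta/4$. If it runs out of rounds, it repeats its last choice. Each channel is blended with the scout, and the scout's share doubles whenever the blend's excess backlog climbs by one step.

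\begin{algorithm}[t]
\caption{\textsc{Protection Layer of Order $m$}}\label{alg1}
\begin{algorithmic}[1]
\State \textbf{Parameters:} $\rho=2^{-m}$, $d=CL\sqrt{NH/\rho}$, $h=13d$, and $w_s=2^s\rho$ for $0\le s\le m$.
\State \textbf{Initialization:} Every $j\in[N]$ is at stage $0$.
\For{$t=1,\dots,H$}
\State Let blend $0$ be the scout's choice for its next round.
\State For each $j\in[N]$, at stage $s$, let blend $j$ be blend $0$ w.p.\ $w_s$ and channel $j$ otherwise. Denote the rates of the blends by $B_0(t),\dots,B_N(t)$.
\State Independently, draw $P_t=0$ w.p.\ $\rho/2$, $P_t=j$ w.p.\ $\rho/(2N)$ for each $j\in[N]$, and $P_t=\textsf{free}$ otherwise.
\State If $P_t=\textsf{free}$, virtual channel $i$ uses blend $i$. Otherwise all virtual channels use blend $P_t$.
\State If $P_t=0$, give $B_0(t)$ to the scout, ending its round.
\State For $0\le j\le N$, set
\[
\hat B_j(t)=\frac{B_j(t)\one(P_t=j)}{\PP(P_t=j)},\quad z_j=Q[\hat B_j]-Q[\hat B_0].
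\]
\State Move each $j\in[N]$ from its stage $s$ up by one if $s<m$ and $z_j(t)\ge(s+1)h$, and down by one if $s>0$ and $z_j(t)\le(s-1)h$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}
The algorithm learns rates only in slots that are not free, so the virtual rates do not depend on the user. Put
\[
\bar S_j=(1-\rho)B_j+\frac\rho2B_0+\frac\rho{2N}\sum_{i=1}^NB_i.
\]

\emph{Step 0: Concentration.} We claim that, with probability at least $1-\delta$, for all $j\in[N]$ and all intervals $I$,
\begin{align}
(S_j-B_0)(I)&\le d,\label{e1}\\
\|\hat B_j-B_j\|_*&\le d/2\quad(\text{also for }j=0),\label{e2}\\
\|\tilde S_j-\bar S_j\|_*&\le\rho d,\label{e3}
\end{align}
and, if $j$ is at stage $s$ throughout $I$,
\begin{equation}\label{e4}
\big|(B_j-S_j)(I)-w_s(B_0-S_j)(I)\big|\le w_sd.
\end{equation}
Freedman's inequality \cite{freedman} bounds a martingale with increments at most $a$ in magnitude and total conditional variance at most $v$ by $C(\sqrt{vx}+ax)$, except with probability $2e^{-x}$. For \eqref{e2} take $(a,v)=(2N/\rho,2NH/\rho)$. For \eqref{e3} take $(1,\rho H)$. For \eqref{e4}, sum only over slots at stage $s$ and take $(1,w_sH)$. Since $\rho H\ge N$, we have $a^2\le2v$ in each case. The choice $x=CL$ gives deviations $O(L\sqrt v)$, as required.

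For \eqref{e1}, condition on all the $P_t$. With high probability the scout does not run out of rounds, and it faces a fixed sequence of gains. Lemma \ref{scout} then gives
\[
\frac2\rho\sum_{t\in I:P_t=0}(S_j(t)-B_0(t))\le\frac2\rho\,CL\sqrt{N\rho H}\le\frac d2.
\]
Unconditionally, the left side differs from $(S_j-B_0)(I)$ by a martingale of the same size as in \eqref{e2}. A union bound proves the claim. The rest of the proof is deterministic.

Fix $j$, and write $z=z_j$ and $g=Q[B_j]-Q[B_0]$. By \eqref{lip} and \eqref{e2}, $|z-g|\le d$. Since $g$ changes by at most $1\le d$ per slot, $z$ changes by at most $3d$. Induction on $t$ now gives two invariants.
\begin{itemize}
\item[(a)] If slot $t+1$ has stage $s$, then $z(t)<(s+1)h$ unless $s=m$, and $z(t)>(s-1)h$ unless $s=0$.
\item[(b)] If stage $s$ is entered at time $t$, then $|z(t)-sh|\le3d$.
\end{itemize}

\emph{Step 1: The blends stay close.} We show that
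\begin{equation}\label{gap}
-3d\le g(t)\le mh+2d.
\end{equation}
If slot $t$ has stage below $m$, the upper bound follows from (a). At stage $m$ we have $B_j(t)=B_0(t)$, so $g(t)\le g(t-1)^+$ and the bound persists.

If slot $t$ has stage at least $1$, then (a) gives $g(t)\ge-2d$. Otherwise, let $(u,t]$ be the current run at stage $0$, so that $g(u)\ge-2d$. For $I\subseteq(u,t]$, \eqref{e1} and \eqref{e4} give
\[
(B_j-B_0)(I)\le(1-w_0)(S_j-B_0)(I)+w_0d\le d.
\]
Now \eqref{compare} gives $-g(t)\le3d$.

\emph{Step 2: Blending does little harm.} We show that
\begin{equation}\label{harm}
Q[B_j](t)\le Q[S_j](t)+18\rho d.
\end{equation}
Let $u\le t$ be the last time with $Q[B_j](u)=0$, and put $G=B_j-S_j$. By \eqref{maxform}, it suffices to prove $G(u,t]\ge-18\rho d$.

Split $(u,t]$ into maximal runs of constant stage. Since $z(u)\le d$, the first run has stage at most $1$ by (a). Call each later run \emph{rising} if it ends with a move up, and \emph{falling} otherwise. By \eqref{e1} and \eqref{e4}, every interval $I$ within a run at stage $s$ satisfies
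\begin{equation}\label{loss}
G(I)\ge-2w_sd\ge-2d.
\end{equation}

Consider a rising run $(a,b]$ at stage $s$. We have $g(a)\le sh+4d$ by (b), and $g(b)\ge(s+1)h-d$. By \eqref{compare}, some $a'\in[a,b]$ has $(B_0-B_j)(a',b]\ge h-5d=8d$. Adding \eqref{loss} gives $(B_0-S_j)(a',b]\ge6d$, and then \eqref{e1} gives $(B_0-S_j)(a,b]\ge5d$. By \eqref{e4},
\[
G(a,b]\ge4w_sd=2w_{s+1}d.
\]
So a rising run at stage $s$ pays for a falling run at stage $s+1$.

Between two falling runs at stage $s$ there is a rising run at stage $s-1$. For $s\ge3$, there is also one before the first falling run at stage $s$. The only runs left unpaid are the first run and at most one falling run at each of the stages $0,1,2$. By \eqref{loss}, they lose at most $2d(2+1+2+4)\rho=18\rho d$.

\emph{Step 3: The virtual queues.} By \eqref{compare} and \eqref{e1}, we have $Q[B_0]\le Q[S_j]+d$ for every $j$. Convexity of $Q[\cdot]$, together with \eqref{e3}, \eqref{gap} and \eqref{harm}, gives
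\begin{align*}
Q[\tilde S_i]&\le Q[S_i]+\rho(mh+22d),\\
Q[\tilde S_i]&\le Q[B_0]+mh+3d\le Q[S_j]+mh+4d.
\end{align*}

It remains to bound $Q[\tilde S_j]$ from below. By \eqref{gap}, the queues of $B_0,\dots,B_N$ are always within $D=mh+5d$ of one another. Let $u\le t$ be the last time at which one of them is empty. For every $0\le i\le N$,
\[
(A-B_i)(u,t]=Q[B_i](t)-Q[B_i](u)\ge Q[B_0](t)-2D.
\]
The same lower bound holds for the convex combination $\bar S_j$. By \eqref{maxform} and \eqref{e3}, $Q[\tilde S_j](t)\ge Q[B_0](t)-2D-d$. Both \eqref{noharm} and \eqref{close} follow, since $\Lambda_m\ge53md$ for our choice of $\kappa$.
\end{IEEEproof}

\section{An Online Scheduling Algorithm}
Our policy runs exponential weights across frames, on top of a protection layer. It must overcome two obstacles.

First, interleaving shows only a sample of each channel, and applying the nonlinear cost $f$ to a sample creates a bias. An \emph{$r$-sample} of a sequence keeps each entry independently with probability $r$, multiplies the kept entries by $1/r$, and sets the others to zero. We remove the bias by a telescoping sum over dyadic values of $r$, as in multilevel Monte Carlo \cite{giles,rhee}. Each term compares two samples of the same channel, so it is unaffected by fluctuations common to all channels.

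Second, interleaving is affordable only in rare frames, so large differences between channels give estimates of large variance. We offset this variance by profiting from the same differences within the frame. A second protection layer, of random order, earns an expected gain that is quadratic in those differences.

The policy is given in Algorithm \ref{alg2}. Let $\gamma=\min\{1/2,(N/K)^{1/3}\}$, and let $m$ be the least positive integer with $2^m\ge\gamma K$. As $\gamma K\ge1/2$, we have $2^m\le4\gamma K$. Set
\begin{gather*}
\rho=2^{-m},\qquad\Lambda=\Lambda_m,\qquad\lambda=\lambda_m=\rho\Lambda,\\
M=\lceil\log_2(N/\rho)\rceil,\qquad\nu=\frac\gamma{M+1},\qquad\eta=\frac\nu{768\Lambda}.
\end{gather*}
The probabilities of the modes are valid, because $(M+1)\nu\le1/2$ and $\sum_{\ell\le m}\Lambda_\ell/(8\Lambda)<1/2$.

\begin{algorithm}[t]
\caption{\textsc{Scheduling with Deadlines}}\label{alg2}
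\begin{algorithmic}[1]
\State \textbf{Initialization:} $q$ is uniform on $[N]$.
\For{each frame}
\State Start a fresh layer of order $m$. All selections below are among its virtual channels.
\State Set $p_i=(1-\rho)q_i+\rho/N$ and $Z_i=0$ for all $i$. Choose one of the following modes at random.
\State \textsc{Mix}, w.p.\ $\nu$: select a channel from $p$ independently in each slot. Let $\hat f_i$ be $f$ of the observed $p_i$-sample of $\tilde S_i$. Set $Z_i=(\hat f_i-\langle p,\hat f\rangle)/\nu$.
\State \textsc{Split}$(n)$, w.p.\ $\nu$ for each $n=1,2,4,\dots,2^{M-1}$: draw $n$ tickets, each naming an independent channel from $p$. Assign each slot to an independent uniform ticket and select its channel. A ticket naming $i$ yields a $\frac1n$-sample $X$ of $\tilde S_i$. If $np_i<1$, subsample it to a $\max\{\frac1{2n},p_i\}$-sample $X'$, and add $(f(X)-f(X'))/(\nu np_i)$ to $Z_i$.
\State \textsc{Protect}$(\ell)$, w.p.\ $\Lambda_\ell/(8\Lambda)$ for each $\ell\in[m]$: stack a fresh layer of order $\ell$ on the first. Draw $j\sim p$ and hold channel $j$ of the new layer.
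\State \textsc{Hold}, otherwise: draw $j\sim p$ and hold channel $j$.
\State At the end of the frame, set
\begin{gather*}
\beta_i=\frac{224\eta MH}\nu\Big(\frac1{p_i}+N\Big),\\
\hat x_i=\max\{Z_i,-1/\eta\}-\beta_i.
\end{gather*}
\State Multiply each $q_i$ by $e^{-\eta\hat x_i}$ and normalize $q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph*{Remark (Computational Complexity)} Tickets that receive no slot contribute zero and need not be drawn. The policy uses $O(N)$ operations per slot and $O(N+H)$ evaluations of $f$ per frame.

\begin{theorem}\label{upper}
For every admissible cost, Algorithm \ref{alg2} has regret
\[
R^\pi\le CL^4\big(\sqrt{NT}+N^{1/3}T^{2/3}H^{-1/6}\big).
\]
\end{theorem}

\paragraph*{Corollary} Theorem \ref{main} follows from \eqref{exp3} and Theorems \ref{lower} and \ref{upper}.

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
We have $q_i\le2p_i$, $p_i\ge\rho/N\ge2^{-M}$, $M\le\kappa^2$, and $\lambda_\ell\Lambda_\ell=\kappa^2NH$ for all $\ell$. Substituting the parameters gives
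\begin{equation}\label{beta}
\eta\beta_i\le\frac{448M\nu}{768^2\kappa^2}\le1,\qquad
\langle p,\beta\rangle=\frac{448M\lambda}{768\kappa^2}\le\lambda.
\end{equation}
In particular $\eta\hat x_i\ge-2$. Since $e^{-y}\le1-y+2y^2$ for $y\ge-2$, telescoping $\ln q_i$ over the frames shows that, for every $i$,
\begin{equation}\label{hedge}
\sum_k\Big(\langle q_k,\hat x_k\rangle-\hat x_{k,i}-2\eta\langle q_k,\hat x_k^2\rangle\Big)\le\frac{\ln N}\eta.
\end{equation}

Fix a frame. Condition on the earlier frames and on the randomness of the first layer, and suppose that this layer satisfies \eqref{noharm} and \eqref{close}. The virtual rates are now fixed. Put
\[
x_i=f(\tilde S_i),\qquad y_i=x_i-\min_jx_j,\qquad V=\sum_ip_iy_i^2.
\]
As $\phi$ is monotone and Lipschitz,
\begin{equation}\label{range}
x_i\le f(S_i)+\lambda,\qquad0\le y_i\le\Lambda.
\end{equation}

\emph{Step 1: The mean of the estimates.} Let $F_i(r)$ be the expectation of $f$ on an $r$-sample of $\tilde S_i$, so that $F_i(1)=x_i$. Let $\bar F=\sum_jp_jF_j(p_j)$. The mode \textsc{Mix} contributes $F_i(p_i)-\bar F$ to $\E Z_i$. Each mode \textsc{Split}$(n)$ with $np_i<1$ contributes
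\[
F_i(1/n)-F_i\big(\max\{1/(2n),p_i\}\big).
\]
Since $p_i\ge2^{-M}$, these terms telescope to $x_i-F_i(p_i)$. Therefore $\E Z_i=x_i-\bar F$.

\emph{Step 2: The second moment.} Let $Y_i=(x_i-\langle p,x\rangle)/\nu$ in the mode \textsc{Mix}, and $Y_i=0$ in the other modes. We bound $Z_i-Y_i$ in each mode.

In \textsc{Mix}, \eqref{doob} gives $\E(\hat f_j-x_j)^2\le16H/p_j$. By Jensen's inequality, $\nu(Z_i-Y_i)$ has second moment at most $32H/p_i+32NH$.

In \textsc{Split}$(n)$, \eqref{doob} gives $\E(f(X)-f(X'))^2\le96nH$ for each ticket, conditionally on the channels named. If $np_i<1$, the number of tickets naming $i$ has second moment at most $2np_i$. By Cauchy--Schwarz, $\nu Z_i$ has second moment at most $2np_i\cdot96nH/(np_i)^2=192H/p_i$.

Each of these modes has probability $\nu$. Summing over them gives
\begin{equation}\label{noise}
\eta\,\E(Z_i-Y_i)^2\le\beta_i.
\end{equation}
By \eqref{range}, $|Y_i|\le\Lambda/\nu\le1/(2\eta)$. The truncation at $-1/\eta$ thus raises $Z_i$ by at most
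\[
\big(|Z_i-Y_i|-1/(2\eta)\big)^+\le\eta(Z_i-Y_i)^2.
\]
With Step 1 and \eqref{noise}, this yields
\begin{equation}\label{bias}
x_i-\bar F-\beta_i\le\E\hat x_i\le x_i-\bar F.
\end{equation}
Moreover, $\hat x_i^2\le3Y_i^2+3(Z_i-Y_i)^2+3\beta_i^2$ and $\sum_ip_i\E Y_i^2\le V/\nu$. Using $q\le2p$, \eqref{beta} and \eqref{noise},
\begin{equation}\label{second}
2\eta\,\E\langle q,\hat x^2\rangle\le\frac{12\eta V}\nu+24\lambda=\frac V{64\Lambda}+24\lambda.
\end{equation}

\emph{Step 3: The cost of the frame.} The mode \textsc{Hold} has expected cost $\langle p,x\rangle$. In \textsc{Mix}, and in \textsc{Split} given the tickets, the slots are served independently. By \eqref{doob} and the convexity of $f$, these modes have expected cost at most $\langle p,x\rangle+4\sqrt H$.

In \textsc{Protect}$(\ell)$, apply Theorem \ref{layer} to the fixed virtual rates. With probability at least $1-\delta$, the cost when $j$ is drawn is at most
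\[
\min\{x_j+\lambda_\ell,\ \min_ix_i+\Lambda_\ell\}\le x_j+\lambda_\ell-(y_j-\Lambda_\ell)^+.
\]
Failure of this layer adds at most $2\delta H\le\lambda$ in expectation. Weighted by the probabilities of the modes, the terms $\lambda_\ell$ sum to $m\lambda/8$. For the gains, we claim that every $y\in[0,\Lambda]$ satisfies
\[
\sum_{\ell=1}^m\frac{\Lambda_\ell}{8\Lambda}(y-\Lambda_\ell)^+\ge\frac{y^2}{64\Lambda}-\frac\lambda8.
\]
If $y<2\Lambda_1$, the right side is negative because $\Lambda_1^2=2\lambda\Lambda$. Otherwise some $\Lambda_\ell$ lies in $[y/4,y/2]$, and its term alone suffices. Combining the modes, we get
\begin{equation}\label{cost}
\E f(S^\pi)\le\langle p,x\rangle-\frac V{64\Lambda}+4\gamma\sqrt H+(m+1)\lambda.
\end{equation}

\emph{Step 4: Summing over frames.} The terms in $V$ in \eqref{second} and \eqref{cost} cancel. Also $\langle p,x\rangle\le\langle q,x\rangle+\lambda$ by \eqref{range}, and $\langle q,\beta\rangle\le2\lambda$. Together with \eqref{range} and \eqref{bias}, this gives, for every $i$,
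\begin{multline*}
\E f(S^\pi)-f(S_i)\le\E\big[\langle q,\hat x\rangle-\hat x_i-2\eta\langle q,\hat x^2\rangle\big]\\
+4\gamma\sqrt H+(m+29)\lambda.
\end{multline*}

Even if the first layer fails, \eqref{lip} and $p_i\ge\rho/N$ bound both $|f(S^\pi)-f(S_i)|$ and the magnitude of the bracket by a fixed power of $T$ that does not depend on $C_0$. For large $C_0$, failures therefore contribute at most $1$ in total. Summing over the frames and using \eqref{hedge},
\begin{align*}
R^\pi&\le\frac{\ln N}\eta+4\gamma K\sqrt H+(m+29)K\lambda+1\\
&\le CL^4\sqrt{NT/\gamma}+4\gamma K\sqrt H,
\end{align*}
where we used $\gamma K\le2^m\le4\gamma K$. If $\gamma=(N/K)^{1/3}$, then
\[
\sqrt{NT/\gamma}=\gamma K\sqrt H=N^{1/3}T^{2/3}H^{-1/6}.
\]
If $\gamma=1/2$, then $K\le8N$ and both quantities are $O(\sqrt{NT})$.
\end{IEEEproof}

\section{Conclusion}
We determined the minimax regret of scheduling over arbitrarily varying channels for every frame length, up to logarithmic factors. Deadlines and bandit feedback each leave the regret at order $\sqrt T$ on their own, but together they can raise it to order $T^{5/8}$. For such deadlines, the nonlinearity of the queue makes learning strictly harder than in the MAB problem. The exact logarithmic factors remain open. So does a matching upper bound for finite buffers, where no fixed time resets the state.

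\section{Appendix}
The scout is the fixed-share version of EXP3-IX, due to Neu \cite{neu}. We include the analysis in the form we need.

\begin{lemma}\label{scout}
Let $L'=\ln(2Nn^2/\delta')$ with $\delta'\in(0,1)$. There is a MAB policy that, against any fixed gains in $[0,1]$ over at most $n$ rounds, has regret at most $C\sqrt{NnL'}$ on all intervals simultaneously, with probability at least $1-\delta'$.
\end{lemma}

\begin{IEEEproof}
We may assume $NL'\le n$, as the claim is otherwise trivial. Let $\ell_i(t)$ be one minus the gain of arm $i$. Put $\zeta=\sqrt{L'/(Nn)}$ and $\alpha=1/(n+1)$. Starting from the uniform distribution, draw $J_t\sim q(t)$ and set
\begin{gather*}
\hat\ell_i(t)=\frac{\ell_i(t)\one(J_t=i)}{q_i(t)+\zeta},\qquad W_t=\sum_jq_j(t)e^{-\zeta\hat\ell_j(t)},\\
q_i(t+1)=(1-\alpha)\,q_i(t)e^{-\zeta\hat\ell_i(t)}/W_t+\alpha/N.
\end{gather*}
In each round, $\langle q,\hat\ell\rangle=\ell_{J_t}-\zeta\sum_j\hat\ell_j$ and $q_j\hat\ell_j\le1$. Hence $\ln W_t\le-\zeta\ell_{J_t}(t)+\frac32\zeta^2\sum_j\hat\ell_j(t)$. Telescoping $\ln q_i(t)$ over an interval $I$, with $\alpha/N\le q_i\le1$, gives
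\[
\sum_{t\in I}\ell_{J_t}(t)\le\hat\ell_i(I)+\frac{1+\ln(N/\alpha)}\zeta+\frac{3\zeta}2\sum_j\hat\ell_j(I).
\]
Since $y/(1+y)\le\ln(1+y)$, we have $e^{\zeta\hat\ell_j}\le1+\zeta\ell_j\one(J_t=j)/q_j$, whose conditional mean is at most $e^{\zeta\ell_j}$. By Markov's inequality and a union bound, $\hat\ell_j(I)\le\ell_j(I)+L'/\zeta$ for all $j$ and $I$, with probability at least $1-\delta'$. The regret is then $O(L'/\zeta+\zeta Nn+NL')=O(\sqrt{NnL'})$.
\end{IEEEproof}

\begin{proposition}\label{full}
If all rates are revealed after each slot, then for every $H$ the minimax regret in dropped data is at most $2\sqrt{T(1+\ln N)}$.
\end{proposition}

\begin{IEEEproof}
We apply the perturbed leader method \cite{kalai} to delivered data. Number the slots $1,\dots,T$. Let $D_i(t)$ be the data delivered up to slot $t$ by always using channel $i$. Draw independent exponential variables $\xi_i$ of rate $\zeta$. Put $\bar D(t)=\max_i(D_i(t)+\xi_i)$, and let $i_t$ be the maximizer. Then $\bar D(t)-\bar D(t-1)\le S_{i_t}(t)$.

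Consider the noncausal schedule that selects $i_t$ in slot $t$. In a frame $(a,a+H]$, let $u\ge a$ be the last time at which its queue is empty, before the flush. In this frame it delivers
\[
A(a,u]+\sum_{u<t\le a+H}S_{i_t}(t)\ge\bar D(a+H)-\bar D(a),
\]
because no channel delivers more than $A(a,u]$ during $(a,u]$. In total it delivers at least $\max_iD_i(T)-\max_i\xi_i$.

The policy selects $i_{t-1}$ in slot $t$. By memorylessness, the leader at time $t-1$ leads by more than $1$ with probability at least $e^{-\zeta}$. Hence $\PP(i_t\ne i_{t-1})\le\zeta$. Each disagreement costs at most $1$ by \eqref{lip}. The regret is at most $(1+\ln N)/\zeta+\zeta T$, and optimizing $\zeta$ gives the claim.
\end{IEEEproof}

\end{document}
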